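\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\my}{\mathrm{my}}
\newcommand{\GA}{G^{\mathrm{A}}}
\newcommand{\GNA}{G^{\mathrm{NA}}}
\newcommand{\GNN}{G^{\mathrm{NN}}}

\begin{document}

\title{Restless bandits with imperfect binary feedback: the Whittle index policy is not optimal for identical projects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider restless bandits made of identical, positively correlated two-state projects with one-sided ACK/NACK feedback, the standard model of opportunistic spectrum access with sensing errors. Here the Whittle index policy is the myopic policy. It is known to be optimal under perfect feedback, and under imperfect feedback when the error rate or the correlation is suitably bounded. We prove that it is not optimal in general. It fails under the infinite-horizon discounted criterion with one activation per period, and under the finite-horizon criterion for every activation capacity. The failure occurs for every sufficiently small ACK probability and every stationary availability, on open sets of instances. We give an explicit instance with 26 projects and 52 periods that can be checked by hand. The proofs use a slow-switching limit with affine belief dynamics and an exact identity for exchanging the two best projects. For the discounted criterion, a multiscale population of projects takes the place of the deadline. The loss in our examples is small, of order one minus the autocorrelation.
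\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A controller has $N$ projects and activates $M$ of them in each period. Each project is good or bad according to a hidden two-state Markov chain. An active good project returns an acknowledgment (ACK), and a unit reward, with probability $\kappa$. In every other case an active project returns a NACK. In opportunistic spectrum access (OSA) the projects are channels, and $\kappa<1$ accounts for sensing errors and for limits on collisions with primary users.

This is a restless bandit problem in the sense of Whittle \cite{whittle}. Ni\~no-Mora \cite{nm} studies its index through the deterministic belief dynamics between ACKs, and compares the index policy with other heuristics. His experiments use heterogeneous projects because, for identical ones, an increasing index just reproduces the \emph{myopic policy}, which activates the projects most likely to be good.

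We ask whether this common policy is optimal. For $\kappa=1$ and positive autocorrelation it is \cite{ahmad,ahmadliu}. That is one of the few exact optimality theorems for restless bandits, and it is a main reason for trusting index policies in OSA. One might expect it to persist for $\kappa<1$, since the projects remain interchangeable and a higher belief still promises more reward, both now and later. We show that it does not.

\subsection{Related work on myopic and index policies for identical projects}

\subsubsection{Perfect feedback}
Zhao, Krishnamachari and Liu \cite{zkl} proved myopic optimality for two channels. For positively correlated channels it was extended to every $N$ by Ahmad et al.\ \cite{ahmad}, and to every $M$ by Ahmad and Liu \cite{ahmadliu}. These theorems allow any initial beliefs and any horizon. Liu and Zhao \cite{liuzhao} showed that the Whittle index policy is myopic for identical channels, and hence is optimal in this case.

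\subsubsection{Closest work under imperfect feedback}
Let $p_{ij}$ be the transition probabilities and $\rho\triangleq p_{11}-p_{01}$. When $\rho>0$ and
\begin{equation}\label{eq:rr}
1-\kappa\le \frac{p_{01}p_{10}}{p_{00}p_{11}},
\end{equation}
the myopic policy is a round robin, and it is optimal for two channels \cite{zk,lzk}. Optimality for more channels has been obtained under parameter restrictions by Wang et al.\ \cite{wang1} and by Liu, Weber and Zhang \cite{lwz}. In \cite{wang2} the bound on the error rate is traded for the bound $\rho\le1/2$. At the other extreme, $\rho=1$, the bandit is rested, and the myopic policy is discount optimal for $M=1$ \cite{banks}.

Zhao and Krishnamachari \cite{zk} remarked in 2008 that optimality might be lost without \eqref{eq:rr}. We know of no earlier example in which it is. The counterexamples we know use negative correlation \cite{ahmad} or a different reward function \cite{wangchen}.

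\subsection{Goals, approach, and contributions}

Our goal is to decide whether the restrictions above can all be dropped. Our contributions are as follows.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item For $M=1$, the Whittle index policy can be strictly suboptimal under the infinite-horizon discounted criterion (Theorem~\ref{thm:disc}).
\item For every $M\ge1$, the myopic policy can be strictly suboptimal over a finite horizon. For $M=1$ we give an explicit instance (Theorem~\ref{thm:fin}).
\item We identify the cause through an exact exchange identity (Proposition~\ref{pro:ex}).
\end{enumerate}

The improving policy starts with the second-best project. If that project returns an ACK, the best one is left in reserve. This pays if the reserve project is used more after an immediate ACK than after an ACK one period later. Imperfect feedback makes that possible. An acknowledged project keeps its slot through a long run of NACKs, and the run is much longer if it starts one period later.

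Interchange arguments are standard in this literature, where they are used to prove optimality. We follow \cite{nm} in notation and in analyzing the deterministic paths between ACKs. The limiting recursion we use is that of the Shiryaev--Roberts statistic from change detection \cite{shiryaev,roberts}.

\subsection{Organization of the paper}

Section~\ref{s:model} states the model and the results. Section~\ref{s:limit} develops the limit model and the exchange identity. Sections~\ref{s:fin} and~\ref{s:disc} treat the two criteria, and Section~\ref{s:concl} concludes. Supporting proofs are in Appendix~\ref{app}.

\section{Homogeneous restless bandit model and main results}\label{s:model}

\subsection{The model}

The latent states are independent Markov chains on $\{0,1\}$, where $1$ is good. They have common transition probabilities $p_{ij}>0$, with $\rho>0$, and $0<\kappa<1$. The stationary probability of the good state is $x^0\triangleq p_{01}/(1-\rho)$. Let $X_n(t)$ be the posterior probability that project $n$ is good at the start of period $t$, and put
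\[
\phi^0(x)\triangleq p_{01}+\rho x,\qquad
\phi^1(x)\triangleq\phi^0\Bigl(\frac{(1-\kappa)x}{1-\kappa x}\Bigr).
\]
A passive project moves from belief $x$ to $\phi^0(x)$. An active project returns an ACK with probability $\kappa x$ and moves to $p_{11}$. Otherwise it moves to $\phi^1(x)$. The mean of the next belief is $\phi^0(x)$ under either action.

Let $A_n(t)\in\{0,1\}$ indicate activation. The value of a policy $\pi$ is
\[
V^\pi(\mathbf x)\triangleq\Ex^\pi_{\mathbf x}\Bigl[\sum_{t\ge0}w_t\sum_{n=1}^N\kappa X_n(t)A_n(t)\Bigr].
\]
Under the \emph{discounted criterion}, $w_t=\beta^t$ with $0<\beta<1$. Under the \emph{$T$-period criterion}, $w_t=1$ for $t<T$ and $w_t=0$ otherwise. The optimal value is $V^*(\mathbf x)$.

The policies we compare are \emph{decision trees}: rules that assign $M$ project labels to each finite feedback history. A tree does not refer to beliefs, so it can be run with any parameters and initial beliefs. It is \emph{myopic} for an instance if it always activates $M$ projects with the largest beliefs. All myopic trees have the same value $V^{\my}(\mathbf x)$, because the law of the unordered collection of beliefs does not depend on how ties are broken.

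\subsection{The Whittle index policy}

Consider one discounted project that is charged $\lambda$ per activation. Let $m(x)$ be the infimum of the charges at which the passive action is optimal at belief $x$. This is the usual formula for the Whittle index, and it is defined without assuming indexability. The \emph{Whittle index policy} activates up to $M$ projects with the largest nonnegative indices. The following auxiliary fact is proved in Appendix~\ref{app:index}.

\begin{lemma}\label{lem:index}
The function $m$ is nonnegative and strictly increasing on $[0,1]$. Hence the Whittle index policy for identical projects is myopic.
\end{lemma}

\subsection{Main results}

In both theorems the latent chain is parametrized by $(x^0,\rho)$, so that $p_{01}=(1-\rho)x^0$ and $p_{10}=(1-\rho)(1-x^0)$.

\begin{theorem}[Discounted criterion]\label{thm:disc}
Let $M=1$. For every sufficiently small $\kappa>0$ there is $\beta_0<1$ with the following property. For every $\beta\in(\beta_0,1)$, every sufficiently large $N$, and every $x^0\in(0,1)$, there is $c>0$ such that, for all $\rho$ sufficiently close to $1$,
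\begin{equation}\label{eq:gap}
V^*(\mathbf x)-V^{\my}(\mathbf x)\ge c\,(1-\rho)\qquad\text{for some }\mathbf x\in(p_{01},p_{11})^N.
\end{equation}
In particular, the Whittle index policy is not optimal.
\end{theorem}

\begin{theorem}[Finite-horizon criterion]\label{thm:fin}
In each of the following cases, under the $T$-period criterion, for every $x^0\in(0,1)$ there is $c>0$ such that \eqref{eq:gap} holds for all $\rho$ sufficiently close to $1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $M=1$, $N=26$, $T=52$ and $\kappa=1/101$, with initial beliefs
\[
x_1=1-3p_{10},\qquad x_2=1-3.025\,p_{10},\qquad x_3=\dots=x_{26}=1-3.0275\,p_{10}.
\]
\item $M\ge1$ is arbitrary, $\kappa$ is sufficiently small in terms of $M$, and $N$ and $T$ are suitable functions of $M$ and $\kappa$.
\end{enumerate}
\end{theorem}

Strict suboptimality persists under small perturbations of $(p_{01},p_{10},\kappa,\beta,\mathbf x)$; see Appendix~\ref{app:limit}.

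\begin{remark}[OSA interpretation]
A small $\kappa$ does not require a poor sensor. Let the sensor have false-alarm probability $\epsilon$ and miss-detection probability $\delta>0$, with $\epsilon+\delta<1$. For a collision tolerance $\zeta\le\delta$, the optimal access rule gives $\kappa=(1-\epsilon)\zeta/\delta$; see \cite{chen} and \cite[Section~2.2]{nm}. Thus Theorems~\ref{thm:disc} and~\ref{thm:fin}\textup{(b)} apply to every such sensor once the tolerance is strict enough.
\end{remark}

\begin{remark}[The order $1-\rho$ in Theorem~\ref{thm:disc} is exact]
Let $V_0$ be the optimal value for $\rho=1$, which the myopic policy attains \cite{banks}. It is a supremum of multi-affine functions with values in $[0,\kappa/(1-\beta)]$, so it is $\kappa/(1-\beta)$-Lipschitz in each belief. Since $|\phi^0(x)-x|\le1-\rho$, it satisfies both the Bellman equation and the myopic evaluation equation for $\rho<1$ up to an error $\beta\kappa N(1-\rho)/(1-\beta)$. Hence $V^*-V^{\my}\le2\beta\kappa N(1-\rho)/(1-\beta)^2$.
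\end{remark}

\section{The slow-switching limit and an exchange identity}\label{s:limit}

\subsection{The limit model}

Put $\theta\triangleq\kappa/(1-\kappa)$, so that $(1-\kappa)(1+\theta)=1$. Write $X_n(t)=1-p_{10}Y_n(t)$, and call $Y_n(t)$ the \emph{risk} of project $n$. Letting $\rho\to1$ with $x^0$ fixed leads to the following \emph{limit model}. An active project returns an ACK with probability $\kappa$, independently of everything else, and
\begin{equation}\label{eq:limit}
Y_n(t+1)=\begin{cases}
Y_n(t)+1, & \text{if passive},\\
(1+\theta)Y_n(t)+1, & \text{after a NACK},\\
1, & \text{after an ACK}.
\end{cases}
\end{equation}
The cost of a tree is $J(\pi)\triangleq\Ex^\pi\bigl[\sum_tw_t\sum_nY_n(t)A_n(t)\bigr]$. A tree is myopic if it activates $M$ projects of least risk. As before, all myopic trees have the same cost, $J^{\my}$.

\begin{lemma}[Transfer to the original model]\label{lem:transfer}
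Fix $N$, $M$, $\kappa$, the criterion, and initial risks $y_n>1$. Suppose that $J(\pi')<J^{\my}$ for some tree $\pi'$. Then for every $x^0\in(0,1)$ there is $c>0$ such that \eqref{eq:gap} holds, with $x_n=1-p_{10}y_n$, for all $\rho$ sufficiently close to $1$.
\end{lemma}

The proof is in Appendix~\ref{app:limit}. From now on we work in the limit model, and $\pi$ is the myopic tree that breaks ties in favor of smaller labels.

\subsection{Scores and post-ACK runs}

Fix a constant $a>1$ and define the \emph{score} $E_n(t)\triangleq(Y_n(t)-a-t)/\theta$. The myopic tree activates the projects with the lowest scores. By \eqref{eq:limit}, the score of a passive project does not change. An activation in period $t$ changes a score $e$ to
\begin{equation}\label{eq:score}
(1+\theta)e+a+t\quad\text{after a NACK},\qquad -(a+t)/\theta\quad\text{after an ACK}.
\end{equation}
Note that a later NACK raises a score by more than an earlier one.

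All initial scores will be nonnegative. By induction, at most $M$ scores are negative at any time, and all projects with negative scores are active. Put
\[
q(j)\triangleq\frac{(1+\theta)^j-1-j\theta}{\theta^2},\qquad
\ell(s)\triangleq\min\{j\ge1:q(j)\ge(a+s)/\theta\}.
\]
After an ACK in period $s$ and NACKs in the next $j-1$ periods, the score at time $s+j$ is $q(j)-(a+s)/\theta$. So, unless it returns another ACK, the project has a negative score exactly in periods $s+1,\dots,s+\ell(s)-1$. We call these periods the \emph{run} of the ACK. The function $\ell$ is nondecreasing.

\begin{lemma}[Run lengths]\label{lem:run}
Let $\theta\to0$ and $\theta s_\theta\to0$. Uniformly for $0\le s\le s_\theta$,
\[
\ell(s)=(1+o(1))\sqrt{2(a+s)/\theta}.
\]
For small $\theta$ we also have $\ell(s+1)>\ell(s)$ on this range.
\end{lemma}

\begin{proof}
The asymptotic formula follows from $\binom j2\le q(j)\le\binom j2(1+\theta)^j$. At $j=\ell(s)$ we have $\theta j\to0$, so $q(j)-q(j-1)=((1+\theta)^{j-1}-1)/\theta<1/\theta$. Hence $q(\ell(s))<(a+s+1)/\theta$.
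\end{proof}

\subsection{Exchanging the two best projects}

Call a project \emph{marked} if it is forced to return a NACK at every activation, while the others keep their random feedback. The \emph{work} of project $n$ is $\Ex[\sum_tw_tA_n(t)]$.

\begin{lemma}\label{lem:work}
For a fixed tree, adding $\eta$ to the initial risk of project $n$ changes the cost by $\eta$ times the work of project $n$ when it is marked.
\end{lemma}

\begin{proof}
Fix a feedback history before period $t$ in which project $n$ was activated $k$ times. Its risk at time $t$ changes by $\eta(1+\theta)^k$ if all $k$ outcomes were NACKs, and by zero otherwise. The factor $(1+\theta)^k$ cancels the probability $(1-\kappa)^k$ of those outcomes.
\end{proof}

Let project~1 have initial score $0$ and project~2 initial score $d>0$. Assume that $\pi$ activates 1 but not 2 in period $0$, and that after a NACK from project~1 it activates 2 but not 1 in period $1$. The feedback from this pair defines three branches: an ACK (A), a NACK and then an ACK (NA), and two NACKs (NN). Define the following conditional work metrics of $\pi$:
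\begin{itemize}[leftmargin=*]
\item $\GA$ is the work of project~2 from period $1$ on, in branch A, when it is marked;
\item $\GNA$ is the work of project~1 from period $2$ on, in branch NA, when it is marked;
\item $\GNN_n$ is the work of project $n\in\{1,2\}$ from period $2$ on, in branch NN, when it is marked.
\end{itemize}
Let $\pi'$ follow $\pi$ with labels 1 and 2 interchanged, except that in branch NN it restores the original labels from period $2$ on.

\begin{proposition}[Exchange identity]\label{pro:ex}
\begin{equation}\label{eq:ex}
\frac{J(\pi')-J(\pi)}{\theta}
=d\bigl(w_0-(1-\kappa)w_1\bigr)+\kappa d\,(\GNA-\GA)+(1-\kappa)^2(\GNN_1-\GNN_2).
\end{equation}
\end{proposition}

\begin{proof}
The initial risks of the pair are $a$ and $a+\theta d$. In period $0$, the tree $\pi'$ pays $w_0\theta d$ more than $\pi$. After a NACK, which has probability $1-\kappa$, it pays $w_1\theta d$ less in period $1$. For the remaining costs we apply Lemma~\ref{lem:work} in each branch.

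Branch A has probability $\kappa$. After relabeling, the states at time $1$ differ only in the risk of the unacknowledged member of the pair, which is lower by $\theta d$ under $\pi'$. This contributes $-\kappa\theta d\,\GA$.

Branch NA has probability $(1-\kappa)\kappa$. At time $2$, the risk of the unacknowledged member is higher by $(1+\theta)\theta d$ under $\pi'$. This contributes $\kappa\theta d\,\GNA$.

Branch NN has probability $(1-\kappa)^2$. Under $\pi'$, project~1 had its NACK one period later and project~2 one period earlier. By \eqref{eq:limit}, their risks at time $2$ change by $+\theta$ and $-\theta$. This gives the last term.
\end{proof}

When $w_0=w_1=1$, the first two terms of \eqref{eq:ex} sum to $\kappa d(1+\GNA-\GA)$. We will make this negative while keeping $\GNN_1-\GNN_2$ of order $\kappa$.

\section{The finite-horizon criterion}\label{s:fin}

\subsection{An explicit instance}

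\begin{proof}[Proof of Theorem~\ref{thm:fin}\textup{(a)}]
Here $\theta=0.01$. With $a=3$, the initial scores are $0$ for project~1, $d=2.5$ for project~2, and $2.75$ for the other 24 projects, which we call the \emph{pool}. A NACK in period $0$ raises the score of project~1 to $3$, so Proposition~\ref{pro:ex} applies. The last period is $51$. To two decimals,
\[
q(24)=297.35,\quad q(25)=324.32,\quad q(27)=382.09,\quad q(28)=412.91,
\]
so $\ell(0)=25$ and $\ell(1)=28$.

\emph{Branch A.} Suppose there is no further ACK. Project~1 is active in periods $1$--$24$ and ends with score $24.32$. Project~2 is active in period $25$ and moves to $30.525$. The pool takes periods $26$--$49$ and moves above $31$. Project~1 takes period $50$, and project~2 takes period $51$. Therefore
\[
\GA\ge1.01^{-24}+1.01^{-49}>1.40.
\]

\emph{Branch NA.} Project~2 is active in at least periods $2$--$28$. All 24 pool projects must then be activated before project~1. Hence $\GNA=0$.

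\emph{Branch NN.} The scores of the pair are $3$ and $6.525$, so the pool comes first. An ACK in periods $2$--$25$ adds at least $27$ periods, and then neither member of the pair is activated again. Otherwise, with probability $1.01^{-24}$, the pool scores at time $26$ lie between $7$ and $31$. Project~1 is then activated and moves to $32.03$ after a NACK. It cannot return before the other 25 projects have been activated, which takes until period $52$. Project~2 is activated in period $27$ if project~1 returned a NACK. Thus $\GNN_1=1.01^{-24}$ and $\GNN_2\ge(1-\kappa)\,1.01^{-24}$.

Since $1.01^{-26}<0.78$, identity \eqref{eq:ex} gives
\[
\frac{J(\pi')-J(\pi)}{\theta\kappa}<2.5\,(1-1.40)+0.78=-0.22.
\]
Now apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Arbitrary activation capacity}

\begin{proof}[Proof of Theorem~\ref{thm:fin}\textup{(b)}]
Fix $d\ge1$, to be chosen in terms of $M$. Put $a=d+1$ and let $\theta\to0$. Set
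\[
T\triangleq3\ell(1),\qquad L\triangleq\bigl\lfloor(\ell(0)+\ell(1))/2\bigr\rfloor,\qquad N\triangleq MT-L.
\]
By Lemma~\ref{lem:run}, $T=O(\theta^{-1/2})$, and both $L-\ell(0)$ and $\ell(1)-L$ tend to infinity.

Project~1 and $M-1$ further projects have initial score $0$. Project~2 has score $d$. The remaining $N-M-1$ projects form a pool with score $d+1/2$. Proposition~\ref{pro:ex} applies. Let $Z$ be the number of activations at a negative score before time $T$. We use three counting facts about periods $0,\dots,T-1$.

(i) \emph{A marked project $n\in\{1,2\}$ is activated at most twice.} Its first NACK puts it above the pool score. So every pool project is first activated no later than the second activation of $n$, and at a lower score. By \eqref{eq:score}, every pool project is then activated again no later than a third activation of $n$. This is impossible because $2(N-M-1)>MT$.

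(ii) \emph{If project~1 returns a NACK in period $0$ and is activated again, then $Z\le L+M+1$.} Indeed, every pool project has then been activated at its initial score, so $MT\ge N-M-1+Z$.

(iii) \emph{Suppose project~2 is marked and is activated at most once, and at most two ACKs occur. Then $Z\ge L-C$, where $C\ge M+1$ depends only on $M$.} To see this, let $\sigma$ be the final score of project~2 and $t_1$ its activation time, if any. Outside period $t_1$, every activation is at a score at most $\sigma$. No pool project is activated before $t_1$, so its first NACK puts it above $\sigma$. Hence a pool project with no ACK is activated at most once.

There are at most $M+3$ other projects. Between ACKs, each has at most three NACKs at scores in $[0,\sigma]$. At most one occurs before $t_1$, because $a>d$. At most two occur from $t_1$ on, because each then adds at least $a+t_1>\sigma/2$. Thus $MT\le N+Z+C$, which proves (iii).

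\emph{Branches A and NA.} With probability $1-o(1)$, the ACK defining the branch is the only one. In branch A we then have $Z=\ell(0)-1<L-C$. In branch NA we have $Z=\ell(1)-1>L+M+1$. By (i)--(iii), $\GA=2-o(1)$ and $\GNA=o(1)$.

\emph{Branch NN.} Project~2 is not reactivated before project~1. So the probability that project~1 is reactivated is the same whichever of the two is marked. By (i), $\GNN_1-\GNN_2$ is therefore the probability, with project~2 marked, that 1 is reactivated and 2 is not.

Three or more ACKs have probability $O((\kappa T)^3)=o(\kappa)$. With at most two ACKs, this event forces $|Z-L|\le C$ by (ii) and (iii). There are three cases.
\begin{itemize}[leftmargin=*]
\item With no ACK, $Z=0$, which is excluded.
\item With one ACK, in period $s$, we have $Z=\min\{\ell(s),T-s\}-1$. No value of $\ell$ is near $L$, so at most $2C+1$ values of $s$ qualify. The probability is at most $(2C+1)M\kappa$.
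\item Suppose there are two ACKs, in periods $u\le s$. The case $s=0$ has probability $O(\kappa^2)$. If $s\ge1$, the second run must be cut by the horizon, and it contributes $T-s-1$ to $Z$. If the second ACK interrupts the run of the first, then $Z=T-u-1$, which fixes $u$ up to $O(1)$. Otherwise $u$ fixes $s$ up to $O(1)$. So $O(T)$ pairs qualify, with total probability $O(\kappa^2T)=o(\kappa)$.
\end{itemize}
The right side of \eqref{eq:ex} is thus at most $\kappa\bigl(-d+(2C+1)M+o(1)\bigr)$. Take $d=(2C+1)M+1$ and apply Lemma~\ref{lem:transfer}.
\end{proof}

\section{The discounted criterion}\label{s:disc}

Let $M=1$. There is now no deadline, so we create one with other projects. By \eqref{eq:score}, the score of a marked project is essentially the sum of its activation times. A large reservoir of projects at a common score stops it once this sum exceeds a given level. We let the decision fall on its seventh activation. Intermediate pools of rapidly increasing size ensure that a single ACK cannot alter any earlier decision of this kind.

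\subsection{A multiscale population}

Take $a=2$ and $d=3/2$. All asymptotic statements refer to $\theta\to0$. Besides projects 1 and 2 there are five pools. Pool $i$ has $N_i$ projects with initial score $c_i$, where
\[
N_i\triangleq\bigl\lceil\theta^{-1+4^{-i}}\bigr\rceil\quad(0\le i\le5),\qquad c_1\triangleq\tfrac74,\qquad c_i\triangleq N_{i-1}/2\quad(2\le i\le5).
\]
These sizes satisfy
\begin{equation}\label{eq:scales}
\sqrt{N_{i-1}/\theta}=o(N_i)\quad(1\le i\le5),\qquad \theta N_5=O(\theta^{1/1024}).
\end{equation}
Put $R_i\triangleq2+N_1+\dots+N_i$, $t_1^*\triangleq0$ and $t_{i+1}^*\triangleq t_i^*+R_i$. Define
\[
S^*\triangleq\sum_{i=1}^6(1+\theta)^{6-i}(2+t_i^*),\qquad c_6\triangleq S^*+12.1\,\theta^{-1/2}=(1+o(1))N_5.
\]
The constant $12.1$ is chosen so that
\begin{equation}\label{eq:const}
6\sqrt{2a}=12<12.1<5\sqrt6=5\sqrt{2(a+1)}.
\end{equation}
All remaining projects form the \emph{reservoir}. They have score $c_6$ and the largest labels. We call $c_1,\dots,c_6$ the \emph{levels}.

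Until the proof of Theorem~\ref{thm:disc}, the reservoir is infinite and work is undiscounted. In particular, a project whose score exceeds $c_6$ is never activated again.

\subsection{Rounds of a marked project}

Let project 1 or 2 be marked. Write $t_1<t_2<\cdots$ for its activation times, $S_0$ for its initial score, and
\begin{equation}\label{eq:S}
S_i=(1+\theta)S_{i-1}+2+t_i
\end{equation}
for its score after $i$ activations. \emph{Round} $i$ consists of the periods $t_i\le t<t_{i+1}$.

\begin{lemma}[Round structure]\label{lem:rounds}
For small $\theta$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The marked project is activated at most seven times, and $t_{i+1}\ge N_i$ for $1\le i\le5$ whenever $t_{i+1}$ exists. Almost surely, its $i$th activation is followed by another if and only if $S_i\le c_6$.
\item Suppose round $i$ is completed and $S_i$ is not a level. Let $\nu_i$ be the number of projects with initial score below $S_i$. Let $K_i$ be the number of ACKs in the round, and $Z_i$ the number of its activations at a negative score. Then
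\[
t_{i+1}-t_i=\nu_i+Z_i+O(K_i),
\]
with an absolute implied constant. A round with no ACK has length exactly $\nu_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rounds}.

\begin{lemma}[Paths with at most one ACK]\label{lem:one}
Let $\theta$ be small and suppose that at most one ACK occurs. The marked project is activated six times if there is an ACK in one of rounds $1,\dots,5$, and seven times otherwise. All these activations occur before a deterministic time $t_\theta=o(1/\theta)$. The distance from each $S_i$, $i\ge2$, to the set of levels tends to infinity, uniformly over these paths.
\end{lemma}

\begin{proof}
If there is an ACK, let it occur in period $s$, after $l$ activations of the marked project. The case $l=0$ means that project~2 is marked and $s=0$, and then $t_1=\ell(0)+O(1)$. In all other cases $t_1\in\{0,1\}$. Thus $c_1<S_1=o(c_2)$.

Let $2\le i\le5$ and suppose that $c_j<S_j<c_{j+1}$ for $j<i$. By Lemma~\ref{lem:rounds}(b), each round $j<i$ has length $R_j$, increased by $\ell(s)+O(1)$ if it contains the ACK. In that case $s=O(N_j)$. Lemma~\ref{lem:run} and \eqref{eq:scales} give $S_i=O(\sqrt{N_{i-1}/\theta})=o(c_{i+1})$. Also $S_i\ge t_i\ge N_{i-1}=2c_i$. By induction, these bounds hold for all $2\le i\le5$, and the description of the rounds holds for all $j\le5$.

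If no ACK precedes $t_6$, then \eqref{eq:S} gives $S_6=S^*+O(1)$. If $0\le l\le5$, each of $t_{l+1},\dots,t_6$ is delayed by $\ell(s)+O(1)$, so
\[
S_6=S^*+(1+o(1))(6-l)\,\ell(s).
\]
For $l=0$ the increment is $(12+o(1))\theta^{-1/2}$. For $l=1$ we have $s\ge1$, and it is at least $(5\sqrt6+o(1))\theta^{-1/2}$. For $2\le l\le5$ we have $s\ge N_1$, and it is of larger order than $\theta^{-1/2}$.

By \eqref{eq:const}, $S_6>c_6$ exactly when $1\le l\le5$. In every case $|S_6-c_6|$ is at least a positive constant times $\theta^{-1/2}$. If there is a seventh activation, then $S_7\ge2N_5$. Finally, all activation times are $O(\sqrt{N_5/\theta})=o(1/\theta)$.
\end{proof}

\subsection{Evaluation of the work metrics}

We need $\GNN_1-\GNN_2$ to within $o(\kappa)$. Paths with several ACKs have probability much larger than $\kappa$, so they cannot be discarded. The next lemma, proved in Appendix~\ref{app:pair}, accounts for them.

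\begin{lemma}[The pair is rarely separated]\label{lem:pair}
If projects 1 and 2 are both marked, the probability that they receive different numbers of activations is $o(\kappa)$.
\end{lemma}

\begin{proposition}\label{pro:G}
With an infinite reservoir and undiscounted work,
\[
\GA=7+o(1),\qquad \GNA=5+o(1),\qquad \GNN_1-\GNN_2=\kappa+o(\kappa).
\]
\end{proposition}

\begin{proof}
In branches A and NA, a further ACK occurs by time $t_\theta$ with probability $o(1)$. The counts never exceed seven. So the first two formulas follow from Lemma~\ref{lem:one}, recalling that $\GNA$ omits the activation in period $0$.

For the third formula, couple the system in which 1 is marked with the system in which 2 is marked. Use independent coins $\xi_t$ and $\zeta_i$, for $t,i\ge2$, each giving an ACK with probability $\kappa$. The coin $\zeta_i$ decides the $i$th activation of the unmarked member of the pair, up to its first ACK. The coin $\xi_t$ decides any other random outcome in period $t$. Let $I$ be the first $i$ for which $\zeta_i$ gives an ACK.

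If $I>7$, both systems coincide with the one in which both projects are marked. By Lemma~\ref{lem:pair}, this case contributes $o(\kappa)$.

Each event $\{I=i\}$ with $2\le i\le7$ has probability $\kappa+o(\kappa)$. Given this event, with probability $1-o(1)$ no $\xi_t$ with $t\le t_\theta$ gives an ACK. Until the ACK, the activations of projects 1 and 2 alternate, by \eqref{eq:score}. So the ACK follows $i$ activations of a marked project~1, and $i-1$ activations of a marked project~2. By Lemma~\ref{lem:one}, the two counts agree unless $i=6$, when they are seven and six.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
With the values in Proposition~\ref{pro:G} and $w_0=w_1=1$, the right side of \eqref{eq:ex} equals
\[
\kappa\bigl(\tfrac32+\tfrac32(5-7)+1+o(1)\bigr)=-\tfrac12\kappa+o(\kappa).
\]
Fix any $\kappa$ small enough for this to be negative. As $\beta\nearrow1$, the four discounted work metrics converge to the undiscounted ones by monotone convergence. So the expression is still negative for $w_t=\beta^t$ with $\beta$ in some interval $(\beta_0,1)$.

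Fix such a $\beta$ and reduce the reservoir to $N-R_5$ projects. The decisions in the first $N-R_5$ periods are unaffected. Hence each work metric changes by at most $\beta^{N-R_5}/(1-\beta)$. For large $N$, Proposition~\ref{pro:ex} gives $J(\pi')<J(\pi)$. Lemmas~\ref{lem:transfer} and~\ref{lem:index} complete the proof.
\end{proof}

\section{Conclusions}\label{s:concl}

Identical projects and positive correlation do not make the Whittle index policy optimal when feedback is imperfect. The same holds for every index that increases strictly with the belief. The perfect-feedback theorems of \cite{ahmad,ahmadliu} therefore have no unrestricted extension to this model. The loss in our examples is very small, so the result concerns exact optimality and does not argue against using the policy in practice.

Three cases are not settled here. The first is the discounted criterion with $M\ge2$. The second is the range of $\kappa$ in which counterexamples exist, since ours need $\kappa$ to be small. The third concerns initial conditions. Our instances start with more than $M$ beliefs above $x^0$, and the myopic policy never reaches such a state from the stationary prior. They do not decide optimality from that prior, or under the average-reward criterion.

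\appendix
\section{Supplementary proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:limit}

Put $h=p_{10}=(1-\rho)(1-x^0)$. In the original model, an active project of risk $y$ returns an ACK with probability $\kappa(1-hy)$. The next risk is
\[
1+\rho y\ \text{ if passive},\qquad 1+\frac{\rho y}{1-\kappa+\kappa hy}\ \text{ after a NACK},\qquad 1\ \text{ after an ACK}.
\]
So the probability of each finite history, and the risks along it, converge to those of the limit model as $h\to0$. For any tree $\sigma$,
\[
V^\sigma(\mathbf x)=\kappa M\sum_tw_t-\kappa h\,J_h(\sigma),
\]
where $J_h$ is the cost computed with the original dynamics. Under either action the mean of the next risk is $1+\rho y$. Hence the period-$t$ term of $J_h$ is at most $w_t(\sum_ny_n+Nt)$, uniformly in $h$ and $\sigma$.

Say that trees $\sigma_h$ converge to $\sigma$ if they eventually agree with $\sigma$ on each finite history. Dominated convergence then gives $J_h(\sigma_h)\to J(\sigma)$. By a diagonal argument, every sequence of trees has a convergent subsequence. If each $\sigma_h$ is myopic for its instance, the limit is myopic for the limit model, since weak inequalities pass to the limit. Therefore
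\[
\frac{V^{\pi'}(\mathbf x)-V^{\my}(\mathbf x)}{\kappa h}\longrightarrow J^{\my}-J(\pi')>0.
\]
Finally, $y_n>1$ implies $x_n\in(p_{01},p_{11})$ for small $h$. \qed

The same subsequence argument shows that $V^{\my}$ is continuous in $(p_{01},p_{10},\kappa,\beta,\mathbf x)$, as is the value of any fixed tree. So the inequality $V^{\pi'}>V^{\my}$ holds on an open set of instances.

\subsection{Proof of Lemma~\ref{lem:rounds}}\label{app:rounds}

(a) We have $S_1\ge2>c_1$. If $S_i>c_i$ with $i\le5$, all of pool $i$ is activated before $t_{i+1}$, so $S_{i+1}\ge t_{i+1}\ge N_i$. For $i\le4$ this exceeds $c_{i+1}$. By induction $t_6\ge N_5$, and so $S_7\ge2N_5>c_6$. Thus there is no eighth activation.

It remains to show that the marked project does not wait forever when $S_i\le c_6$. While it waits, only the finitely many projects outside the reservoir can be active. After time $c_6$, an activation at a nonnegative score retires the project with probability $1-\kappa$, because a NACK puts it above $c_6$. So the wait almost surely contains finitely many activations at nonnegative scores.

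Next, every stretch of negative scores almost surely ends. An ACK in period $s$ is followed by $j=\ell(s)-1$ NACKs with probability $(1+\theta)^{-j}$. Since $j-1\le q(j)<(2+s)/\theta$, we have
\[
(1+\theta)^j=1+j\theta+\theta^2q(j)\le(1+\theta)(3+s).
\]
In an infinite stretch, the $k$th ACK would almost surely occur at a time $O(k)$. The conditional probabilities of ending would then have a divergent sum. The conditional Borel--Cantelli lemma excludes this.

(b) At time $t_i$ all scores are at least $S_{i-1}\ge0$. Consider another project that was activated before $t_i$. Each of those activations was at a score at most $S_{i-1}$. The last one gave a NACK, since the score is now nonnegative. By \eqref{eq:score} and \eqref{eq:S}, both its initial score and its current score are below $S_i$.

It follows that the projects with score below $S_i$ at time $t_i$ are exactly the $\nu_i$ projects in the statement. Each is activated in the round, and no other project is. For an unmarked project, a NACK at its first activation in the round puts it above $S_i$, because that activation is later than $t_i$ and at a score at least $S_{i-1}$. So every repeated activation follows an ACK of that project within the round.

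Each NACK at a nonnegative score in the round adds at least $2+t_i$, whereas $S_i\le15(2+t_i)$ for small $\theta$. Thus each ACK leads to at most 16 repeated activations at nonnegative scores. This proves the formula. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Use $t_i,S_i$ for project~1 and $t_i',S_i'$ for project~2. We have $S_0<S_0'<S_1$. Induction in \eqref{eq:S} gives $t_i<t_i'<t_{i+1}$ and $S_i<S_i'<S_{i+1}$, as far as these quantities exist. Put $W_i\triangleq[S_i,S_i']$.

By Lemma~\ref{lem:rounds}(a), if the counts differ then almost surely some $W_i$ contains $c_6$. Let $k$ be the first index such that $W_k$ contains a level. Then $2\le k\le7$ and $t_k\le c_6$. We show that such a $k$ exists with probability $o(\kappa)$.

Let $K$ be the number of ACKs up to time $c_6$. By \eqref{eq:scales},
\begin{equation}\label{eq:K}
\Ex[K]=o(1),\qquad \Prob\{K>1024\}\le\bigl(\kappa(c_6+1)\bigr)^{1025}=o(\kappa).
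\end{equation}

\emph{Step 1: only acknowledged projects can lie between the pair.} Suppose that $W_1,\dots,W_i$ contain no level. We claim that a project outside the pair cannot have a score in $W_i$ before its first ACK.

Its initial score is a level, so consider a score produced by a NACK in period $t\ge2$ from a score $e$. For $i=1$, the new score exceeds $S_1'$ because $e>d$. For $i\ge2$, induction gives $e\notin W_{i-1}$. If $e<S_{i-1}$, then $t<t_i$, and the new score is below $S_i$. If $e>S_{i-1}'$, then $t>t_i'$, and the new score is above $S_i'$. This proves the claim.

\emph{Step 2: $W_k$ has bounded length, except with probability $o(\kappa)$.} Let $i\ge2$. Suppose that $t_i\le c_6$ and that $W_1,\dots,W_{i-1}$ contain no level. This event is determined at time $t_i$. A project activated strictly between $t_i$ and $t_i'$ has a score in $W_{i-1}$ at time $t_i$. By Step~1, the number of such projects is at most the number of ACKs before $t_i$. One NACK puts such a project above $S_i>S_{i-1}'$.

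So the probability of this event together with an ACK between $t_i$ and $t_i'$ is at most $\kappa\,\Ex[K]=o(\kappa)$. Discard these events for $2\le i\le7$, and also $\{K>1024\}$. Then $t_i'-t_i\le1025$ for all $i\le k$. By \eqref{eq:S}, the length of $W_k$ is at most an absolute constant $C$.

\emph{Step 3: $S_k$ is rarely within $C$ of a level.} We are left with paths on which $K\le1024$, $t_k\le c_6$, none of $S_1,\dots,S_{k-1}$ is a level, and $S_k$ is within $C$ of a level. By Lemma~\ref{lem:one}, at least two ACKs precede $t_k$. Let $u<s$ be the periods of the last two.

Fix $u$ and the history through period $u$. The path up to $t_k$ is then determined by $s$. Classify the possible values of $s$ by the index $k$, the nearby level, the round $l$ that contains $s$, and the numbers $\nu_{l+1},\dots,\nu_{k-1}\in\{R_1,\dots,R_5\}$. The number of classes is bounded by an absolute constant.

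Within a class, $t_1,\dots,t_l$ are fixed, and Lemma~\ref{lem:rounds}(b) gives
\[
t_{l+1}=\text{const}+\min\{s-u,\ell(u)-1\}+\ell(s)+O(1).
\]
If $u$ lies in an earlier round, the minimum is simply constant. Rounds $l+1,\dots,k-1$ contain no ACK and have fixed lengths. By \eqref{eq:S}, $S_k$ is therefore an affine function of $t_{l+1}$ with slope at least $1$.

The function $\ell$ is integer valued and, by Lemma~\ref{lem:run}, strictly increasing on this range. So each class contains $O(1)$ values of $s$. Given the history through $u$, an ACK occurs in one of these periods with probability $O(\kappa)$. Summing over $u$ and over the histories with an ACK in period $u$ bounds the remaining probability by $O(\kappa)\,\Ex[K]$. This is $o(\kappa)$ by \eqref{eq:K}. \qed

\subsection{Proof of Lemma~\ref{lem:index}}\label{app:index}

This lemma is used only to identify the Whittle index policy with the myopic policy. We bound derivatives along value iteration, as in \cite{lwz}, but compare two steps at a time. A threshold theorem for a related search problem is given in \cite{li}.

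Let $U_*$ be the optimal single-project value under charge $\lambda$. It is nonnegative, convex in $x$, and continuous in $\lambda$. Put $R=1+\beta U_*(p_{11})$ and
\[
Q_0U(x)\triangleq\beta U(\phi^0(x)),\qquad Q_1U(x)\triangleq\kappa Rx-\lambda+\beta(1-\kappa x)U(\phi^1(x)).
\]
Then $U_*=\max\{Q_0U_*,Q_1U_*\}$. The advantage of activation, $\Delta=Q_1U_*-Q_0U_*$, is at least $\kappa x-\lambda$ by Jensen's inequality. Hence $m\ge0$. It suffices to show that $\Delta$ is strictly increasing in $x$ for each $\lambda\ge0$. Indeed, $\Delta(x')<0$ then holds at the charge $m(x)$ for all $x'<x$, and continuity in $\lambda$ gives $m(x')<m(x)$.

Let $U_0\equiv R$ and $U_{n+1}=\max\{Q_0U_n,Q_1U_n\}$. Since $U_1\le U_0$, these convex functions decrease to $U_*$. With primes denoting right derivatives,
\[
(Q_0U)'(x)=\beta\rho\,U'(\phi^0(x)),\qquad (Q_1U)'(x)=b_U(x)+\beta\rho\,e(x)\,U'(\phi^1(x)),
\]
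where $b_U(x)=\kappa\bigl(R-\beta U(\phi^1(x))\bigr)$ and $e(x)=(1-\kappa)/(1-\kappa x)$. In particular, every $U_n$ is nondecreasing.

We also need $\phi^1\circ\phi^0\le\phi^0\circ\phi^1$. In terms of odds $o$, a NACK multiplies by $1-\kappa$, and $\phi^0$ acts as $f(o)=(p_{01}+p_{11}o)/(p_{00}+p_{10}o)$. The inequality follows because $f(o)/o$ is decreasing.

\emph{The interval $[0,x^0)$.} This interval is invariant under both maps. We show by induction that $(Q_1U_n-Q_0U_n)'\ge\gamma\triangleq\kappa R(1-\beta)(1-\beta\rho)$ on it. This is clear for $n=0$. Assume it for $U=U_n$ and put $W=U_{n+1}$, so that $(Q_0U)'\le W'\le(Q_1U)'$ there.

Let $y=\phi^0(x)\ge x$ and $v=U'(\phi^1(y))$. Then $W'(\phi^1(x))\ge\beta\rho v$ and $b_W(x)\ge b_U(y)$. Hence
\[
(Q_1W-Q_0W)'(x)\ge(1-\beta\rho)\,b_U(y)-\beta^2\rho^2\bigl(e(y)-e(x)\bigr)v.
\]
Convexity and $U(p_{11})\le R$ give the first bound below. The identity $\rho(y-x)=(1-\rho)(x^0-y)$ gives the second:
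\[
b_U(y)\ge\kappa R(1-\beta)+\kappa\beta\rho v\,\frac{1-y}{1-\kappa y},\qquad
\rho\bigl(e(y)-e(x)\bigr)\le\kappa(1-\beta\rho)\,\frac{1-y}{1-\kappa y}.
\]
Substituting them completes the induction. Letting $n\to\infty$ shows that $\Delta$ is strictly increasing on $[0,x^0]$.

\emph{The interval $[x^0,1)$.} Now $y=\phi^0(x)\in[x^0,x]$, and $U_*'(y)$ equals $(Q_0U_*)'(y)$ or $(Q_1U_*)'(y)$. In the first case $U_*'(y)\le\beta\rho\,U_*'(y)$ by convexity, so it is zero. In the second case it is at most $(Q_1U_*)'(x)$. In both cases $\Delta'(x)\ge(1-\beta\rho)(Q_1U_*)'(x)\ge\gamma$. \qed

\end{document}
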